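\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{claim}{Claim}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Time}{\mathsf{Time}}
\newcommand{\Points}{\mathsf{Points}}
\newcommand{\Sum}{\mathsf{Sum}}

\title{Gradient Complexity with Private Oracles:\\ A Counterexample and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the main theorem of Menart and Nikolov on non-smooth convex optimization with a $\rho$-zCDP proxy oracle. It states that an optimizer which queries few distinct points needs $\Omega(\sqrt{d/\rho}/\alpha^2)$ gradients to reach excess risk $\alpha$ in dimension $d$, and $\Omega(d/(\alpha^2\bar m\rho))$ gradients if its batches have size at most $\bar m$. The theorem cannot be proved as stated, because the first bound is false. We give an optimizer which meets its hypotheses and uses $O(\sqrt{d/\rho}/\alpha^{5/3})$ gradients when $\rho\le1$. We then give a one-page proof of both stated bounds for optimizers which evaluate each batch at a single point, as DP-SGD does. For unrestricted optimizers we prove the lower bound $\Omega(\sqrt{d/\rho}/\alpha)$. Whether the second bound holds for unrestricted optimizers is left open.
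\end{abstract}

\section{Introduction}
A $1$-Lipschitz convex loss can be minimized over the unit ball to accuracy $\alpha$ with $O(1/\alpha^2)$ gradients, in any dimension. Private methods such as DP-SGD use more, since they need large batches to overcome the noise they add. Menart and Nikolov \cite{MN} asked whether this cost is unavoidable.

\paragraph{Proxy oracles.}
In their model the optimizer never sees a gradient. It submits a batch of queries and receives one private message about the resulting gradients. Write $\Time$ for the expected number of gradients evaluated and $\Points$ for the expected number of distinct points queried, each in the worst case over instances. With the radius and Lipschitz constant scaled to $1$, their main theorem is the following.

\begin{claim}[{\cite[Section 3]{MN}}]
Let $d\ge C/\alpha^2$ for a universal constant $C$. Suppose an $\alpha$-accurate optimizer uses a $\rho$-private oracle and satisfies
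\begin{equation}\label{eq:few}
\Points\le \frac{d}{640\log(1/\alpha)}.
\end{equation}
Then \textup{(a)} $\Time=\Omega\big(\frac{\sqrt d}{\alpha^2\sqrt\rho}\big)$, and \textup{(b)} $\Time=\Omega\big(\frac{d}{\alpha^2\bar m\rho}\big)$ if all batches have size at most $\bar m$.
\end{claim}

Our aim was a simpler proof of this statement. Since part (a) turns out to be false, we refute it and give short proofs of two corrected versions.

\subsection{Results}
\paragraph{A counterexample.}
Theorem~\ref{thm:ub} gives an optimizer with $\Points=O(\alpha^{-2})$ and $\Time=O(\sqrt{d/\rho}\,\alpha^{-5/3}+\alpha^{-8/3})$. Its oracle returns a sum of gradients plus Gaussian noise. This contradicts (a). It also contradicts the bound $\Omega(\min\{\sqrt d/\alpha^2,\,d/\log(1/\alpha)\})$ in the abstract of \cite{MN}.

\paragraph{One point per batch.}
Call an optimizer \emph{single-point} if the queries within each batch share one point. Theorem~\ref{thm:single} proves (a) and (b), with no loss in any parameter, for single-point optimizers and arbitrary private oracles. The consequence for DP-SGD drawn in \cite{MN} is therefore correct.

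\paragraph{Arbitrary batches.}
Under exactly the hypotheses of the Claim, Theorem~\ref{thm:general} proves (a) with $\alpha$ in place of $\alpha^2$. In high dimension, the correct exponent of $1/\alpha$ thus lies between $1$ and $5/3$. We neither prove nor refute (b) for arbitrary batches. Its proof in \cite{MN} uses the faulty step described in Remark~\ref{rem:gap}. The results of \cite{MN} on smooth losses do not use that step.

\subsection{Techniques}
The algorithm rests on a simple saving. Learning $s$ gradients separately, each with noise of norm $1$, takes about $s\sqrt{d/\rho}$ queries. Learning only their sum, with the same total noise, takes about $\sqrt{sd/\rho}$. The obstacle is that each query point depends on the earlier gradients. We show that very noisy, and hence cheap, copies of the iterates suffice for choosing the points, provided we query at their running average.

The lower bounds use the loss $\max_k\ip{w}{X_k}$, with $K\approx1/\alpha^2$ independent sign vectors. An accurate output correlates with $\sum_kX_k$. A single-point batch involves only one $X_k$, so we can keep the vectors independent given the transcript. Their posterior means are then orthogonal in expectation. Predicting the sum therefore requires predicting a typical summand, which takes $\Omega(d)$ nats for each. This argument dispenses with the hidden subspace, the packings, the auxiliary estimator and the Fano inequality of \cite{MN}.

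\subsection{Related work}
From \cite{MN} we take the model and three ideas: recording which vector answers each query, bounding a reply by both group privacy and entropy, and (for Theorem~\ref{thm:general}) conditioning on all vectors but one. We use none of their lemmas, and we know of no other proof or earlier correction of the Claim. Lower bounds for locally private stochastic oracles appear in \cite{ACMT}.

The closest argument to Theorem~\ref{thm:single} is the lower bound of Zhang, Zhang, Qi and Lin \cite{ZZQL} for function-value oracles. They also use a maximum of independent linear forms, keep the posterior a product, and track the posterior mean of the sum. Their analysis needs log-concave posteriors, which arbitrary private replies do not preserve. Conditional independence given a transcript is a standard tool in communication complexity \cite{BJKS}, and related arguments for means and sums appear in \cite{GMN,BGW}. Locating a maximum with a few threshold questions goes back at least to \cite{APS}.

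Querying at the running average is due to Nesterov and Shikhman \cite{NS} and Cutkosky \cite{Cut}, and was applied to private smooth optimization in \cite{ZTC}. We adapt their telescoping argument. Our simulation of future noise resembles random playout in online learning \cite{RSS}. It is also a form of randomized smoothing \cite{DBW}, which \cite{KLL,CJJ} used to speed up private optimization in lower dimensions.

\section{Preliminaries}
\paragraph{Notation.}
Norms are Euclidean, logarithms are natural, and $\Pi_\cW$ is the projection onto $\cW$. We write $\cN_v$ for the Gaussian law $\cN(0,\frac vd\mathbb I_d)$, whose expected squared norm is $v$.

\paragraph{Information theory.}
If $U$ is uniform on $\{\pm d^{-1/2}\}^d$ and $Z$ is any random variable, then
\begin{equation}\label{eq:pinsker}
\E\big\|\E[U\mid Z]\big\|^2\le \tfrac2d\, I(U;Z).
\end{equation}
Indeed, Pinsker's inequality gives $\E(\E[U_j\mid Z])^2\le\frac2dI(U_j;Z)$ for each coordinate, and $\sum_jI(U_j;Z)\le I(U;Z)$ by independence. Our hidden variables take finitely many values, so the chain rule extends to transcripts of unbounded length by taking limits over prefixes.

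\paragraph{Differential privacy.}
A mechanism $\mathcal M$ is $\rho$-zCDP if the R\'enyi divergences satisfy $D_\lambda(\mathcal M(G)\|\mathcal M(G'))\le\rho\lambda$ for all $\lambda>1$ and all lists $G,G'$ differing in one entry. We use two facts from \cite{BS}. First, adding $\cN(0,\sigma^2\mathbb I_d)$ to a function of sensitivity $\Delta$ is $\Delta^2/(2\sigma^2)$-zCDP. Second, if two lists differ in $c$ entries, the KL divergence between the outputs is at most $\rho c^2$. By convexity of KL divergence, if $G$ is a random list of fixed length with all but $c$ entries deterministic, then
\begin{equation}\label{eq:group}
I(G;\mathcal M(G))\le\rho c^2 .
\end{equation}

\paragraph{Random matrices.}
For a $d\times K$ matrix of independent uniform signs, with $d\ge K$, all singular values lie within $c_0(\sqrt K+u)$ of $\sqrt d$ with probability at least $1-2e^{-u^2}$, where $c_0$ is universal \cite[Theorem 4.6.1]{Ver}. Let $X$ be this matrix divided by $\sqrt d$. Integrating the tail shows that, once $d/K$ exceeds a universal constant,
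\begin{equation}\label{eq:sing}
\E\,\sigma_{\min}(X)\ge\tfrac34,\qquad \E\,\sigma_{\max}(X)^2\le\tfrac94 .
\end{equation}

\paragraph{First order optimization.}
The model is that of \cite{MN}. An instance consists of convex $1$-Lipschitz losses $\ell_1,\dots,\ell_n$ on $\R^d$, with average $\cL$, a compact convex subset $\cW$ of the unit ball, and a true oracle. The true oracle is a function which maps a query $(r,i)\in\R^d\times[n]$ to the value and a subgradient of $\ell_i$ at $r$. Our results hold for every $n\ge1$. For radius $B$ and Lipschitz constant $L$, replace $\alpha$ by $\alpha/(BL)$.

In round $t$ the optimizer chooses a batch of $M_t$ queries, with repetition and reuse allowed. It receives $Y_t=\tilde{\mathcal O}_\bot(G_t)$, where $G_t$ is the list of true answers. The side information $\bot$ is determined by the optimizer's random seed and the earlier replies. The proxy oracle is \emph{$\rho$-private} if every $\tilde{\mathcal O}_\bot$ is $\rho$-zCDP as a function of the list $G_t$. The optimizer eventually outputs $W\in\cW$. It is \emph{$\alpha$-accurate} if $\E\cL(W)-\min_\cW\cL\le\alpha$ on every instance.

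\paragraph{Runtime characterization.}
Let $N=\sum_tM_t$, and let $\bar T$ be the number of distinct points queried. Then $\Time$ and $\Points$ are the suprema of $\E N$ and $\E\bar T$ over instances.

\section{Non-smooth optimization with private oracles}
We begin with the upper bound.

\begin{theorem}\label{thm:ub}
For all $d\ge1$, $\rho>0$ and $\alpha\in(0,1)$, there is an $\alpha$-accurate optimizer with a $\rho$-private oracle such that
\[
\Points=O\Big(\frac1{\alpha^2}\Big),\qquad
\Time=O\Big(\frac{\sqrt d}{\alpha^{5/3}\sqrt\rho}+\frac1{\alpha^{8/3}}\Big).
\]
\end{theorem}

The first term dominates when $\rho\le1$ and $d\ge1/\alpha^2$. For a concrete contradiction, take $\rho=1$ and $d=\lceil\alpha^{-6}\rceil$, and let $\alpha\to0$. The hypotheses of the Claim hold, and (a) demands $\Omega(\alpha^{-5})$ gradients. The optimizer uses $O(\alpha^{-14/3})$.

In the two lower bounds, $C$ is a sufficiently large universal constant.

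\begin{theorem}\label{thm:single}
Let $\alpha\le1/6$ and $d\ge C/\alpha^2$. Consider an $\alpha$-accurate single-point optimizer with a $\rho$-private oracle and batches of size at most $\bar m\in[1,\infty]$. With $\kappa=\min\{\sqrt{\rho d},\,\rho\bar m\}$,
\begin{equation}\label{eq:main}
\kappa\cdot\Time+16\log(1/\alpha)\cdot\Points\ \ge\ \frac{d}{256\,\alpha^2}.
\end{equation}
In particular, if \eqref{eq:few} holds, then
\[
\Time\ge\frac1{320\,\alpha^2}\max\Big\{\sqrt{\frac d\rho},\ \frac d{\bar m\rho}\Big\}.
\]
\end{theorem}

Since $\Points\le\Time$, inequality \eqref{eq:main} also gives $\Time=\Omega(\sqrt d/\alpha^2)$ for $\rho\le1$ without assuming \eqref{eq:few}.

\begin{theorem}\label{thm:general}
Let $\alpha\le1/6$ and $d\ge C/\alpha^2$. Every $\alpha$-accurate optimizer which uses a $\rho$-private oracle and satisfies \eqref{eq:few} has $\Time=\Omega\big(\frac{\sqrt d}{\alpha\sqrt\rho}\big)$.
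\end{theorem}

\begin{remark}[The faulty step]\label{rem:gap}
This remark uses the notation of \cite[Section 3.1]{MN}, and none of our proofs depend on it. The loss there penalizes $\|\Pi_Vw\|$ for a hidden subspace $V$. The last lemma of that section asserts that $U=\Pi^\perp_{X,\mathcal S}\Pi_Z^\perp W$ satisfies $\|U\|<2\|\Pi_VU\|+2\alpha$ with probability at least $9/10$. Its proof, which uses neither accuracy nor privacy, applies the Johnson--Lindenstrauss lemma to $U$.

Given the queries, however, $V$ is random only within the orthogonal complement of $\operatorname{Span}(O,X)$. The space $\mathcal S$ is only a hyperplane of $\operatorname{Span}(O)$, so $U$ can still lie in $\operatorname{Span}(O,X)$. For example, one true gradient at a unit vector $r$ typically reveals $\Pi_Vr$. For $W=r-\Pi_Vr$ we then have $\mathcal S=\{0\}$ and $\Pi_VU=0$, while $\|U\|^2\approx1/2$.
\end{remark}

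\subsection{Proof of Theorem \ref{thm:ub}}
Let $w^*$ minimize $\cL$ over $\cW$, and put $f=\cL+\operatorname{dist}(\cdot,\cW)$. Then $f$ is convex, $f(w^*)=\cL(w^*)$, and $\cL(\Pi_\cW w)\le f(w)$ for all $w$. So it suffices to find a point of $\R^d$ where $\E f\le f(w^*)+\alpha$.

The optimizer will choose queries $(r_1,i_1),(r_2,i_2),\dots$. Let $g_j$ be the subgradient which the true oracle assigns to $(r_j,i_j)$, plus a subgradient of $\operatorname{dist}(\cdot,\cW)$ at $r_j$. The optimizer computes the second term itself from $r_j$. We have $\|g_j\|\le2$, and the average $\bar g_j$ of $g_j$ over $i_j\in[n]$ is a subgradient of $f$ at $r_j$.

\paragraph{The oracle.}
The proxy clips each gradient to norm $1$, which leaves true gradients unchanged, and returns their sum plus $\cN_{2d/\rho}$ noise. The sensitivity is $2$, so the proxy is $\rho$-private.

Given a set $J$ and $v>0$, the optimizer can obtain
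\[
\Sum(J,v)=\sum_{j\in J}g_j+(\text{fresh $\cN_v$ noise})
\quad\text{using}\quad m|J|\text{ queries, where } m=\big\lceil\sqrt{2d/(\rho v)}\,\big\rceil .
\]
It sends one batch with $m$ copies of each $(r_j,i_j)$ for $j\in J$, divides the reply by $m$, and adds the known terms. The resulting noise is $\cN_{v'}$ with $v'=2d/(\rho m^2)\le v$, and the optimizer adds its own $\cN_{v-v'}$ noise.

\paragraph{The optimizer.}
Let $s=\lceil(5/\alpha)^{2/3}\rceil$, $T=s^3$ and $\eta=1/\sqrt T$. Start from $a=S_0=0$ and $J=\emptyset$. For $t=1,\dots,T$:
\begin{enumerate}
\item Set $S_t=S_{t-1}+a-\eta\,\Sum(J,T)$.
\item Draw $\zeta_t\sim\cN_{T-t}$ and set $r_t=(S_t+\zeta_t)/t$. Draw $i_t$ uniformly from $[n]$ and add $t$ to $J$.
\item If $s$ divides $t$, set $a\leftarrow a-\eta\,\Sum(J,s)$ and then $J\leftarrow\emptyset$.
\end{enumerate}
Output $\Pi_\cW(r_T)$.

\paragraph{Running time.}
Only the points $r_1,\dots,r_T$ are queried, and $T=O(\alpha^{-2})$. Since $|J|\le s$, steps 1 and 3 together use at most
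\[
Ts\Big(1+\sqrt{\tfrac{2d}{\rho T}}\Big)+T\Big(1+\sqrt{\tfrac{2d}{\rho s}}\Big)
\le 2s^4+2s^{5/2}\sqrt{2d/\rho}
\]
queries. This is the stated bound.

\paragraph{Accuracy.}
Let $z_t$ be the value of $a-\eta\sum_{j\in J}g_j$ at the start of iteration $t$. The optimizer need not know this vector. By construction $z_1=0$ and
\[
z_{t+1}=z_t-\eta g_t+\chi_t,\qquad S_t=S_{t-1}+z_t+\xi_t .
\]
Here $\xi_t\sim\cN_1$, while $\chi_t\sim\cN_{s/T}$ if $s$ divides $t$ and $\chi_t=0$ otherwise. Each noise vector is independent of everything generated before it. Expanding $\E\|z_{t+1}-w^*\|^2$ and summing over $t$ gives
\begin{equation}\label{eq:regret}
\sum_{t=1}^T\E\ip{g_t}{z_t-w^*}
\le\frac{\|w^*\|^2+4\eta^2T+\sum_t\E\|\chi_t\|^2}{2\eta}\le3\sqrt T .
\end{equation}
We may replace $g_t$ by $\bar g_t$ on the left, because $i_t$ is independent of $(z_t,r_t)$.

For $t\ge2$ define $r_t'=(S_{t-1}+\xi_t+\zeta_t)/(t-1)$. Like $\zeta_{t-1}$, the vector $\xi_t+\zeta_t$ has law $\cN_{T-t+1}$ and is independent of $S_{t-1}$. Hence \emph{$r'_t$ has the same law as $r_{t-1}$}. Moreover $tr_t=(t-1)r_t'+z_t$. Two uses of the subgradient inequality at $r_t$ give
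\begin{align*}
f(r_t)-f(w^*)+(t-1)\big(f(r_t)-f(r_t')\big)
&\le\ip{\bar g_t}{r_t-w^*+(t-1)(r_t-r'_t)}\\
&=\ip{\bar g_t}{z_t-w^*}.
\end{align*}
Writing $\Delta_t=\E f(r_t)-f(w^*)$ and taking expectations, we get
\begin{equation}\label{eq:step}
t\Delta_t-(t-1)\Delta_{t-1}\le\E\ip{\bar g_t}{z_t-w^*}.
\end{equation}
For $t=1$ we have $r_1\sim\cN_T$ and $z_1=0$, so
$\Delta_1\le\E\ip{\bar g_1}{r_1-w^*}\le\E\ip{\bar g_1}{z_1-w^*}+2\sqrt T$.
Summing and applying \eqref{eq:regret} yields $T\Delta_T\le5\sqrt T$. Thus $\Delta_T\le\alpha$. \qed

\begin{remark}
The counterexample does not depend on repeating an index. Suppose $\Sum$ uses $\max\{m,s\}$ copies of each point, each with a fresh uniform index, and define $z_t$ using $\bar g_j$ in place of $g_j$. Each call then has an additional error $e$, of conditional mean zero, with $\E\|e\|^2\le|J|/s\le1$. In step 3 this at most doubles $\E\|\chi_t\|^2$. In step 1 it replaces $z_t$ by $z_t-\eta e$ in \eqref{eq:step}, which costs at most $2\eta$ per iteration. The error remains $O(1/\sqrt T)$, and the term $\alpha^{-8/3}$ in the running time becomes $\alpha^{-10/3}$.
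\end{remark}

\subsection{Proof of Theorem \ref{thm:single}}
\paragraph{Hard problem instance.}
Let $K=\lfloor1/(16\alpha^2)\rfloor\ge2$. Let $X_1,\dots,X_K$ be independent and uniform on $\{\pm d^{-1/2}\}^d$, and let $X$ be the matrix with these columns. Take $\cW$ to be the unit ball and every loss to be
\[
\cL(w)=\max_{k\in[K]}\ip{w}{X_k}.
\]
The \emph{label} $Q(r)$ of a point $r$ is the largest index attaining the maximum. The true oracle answers $(\ip{r}{X_{Q(r)}},X_{Q(r)})$. From here on, expectations include $X$.

The system $X^\top w=-(\sigma_{\min}(X)/\sqrt K)\mathbf 1$ has a solution in the unit ball. By \eqref{eq:sing} and accuracy, $\E\cL(W)\le-\frac3{4\sqrt K}+\alpha\le-\frac1{2\sqrt K}$. A maximum is at least an average, so
\begin{equation}\label{eq:corr}
\sum_{k=1}^K\E\ip{-W}{X_k}\ge\frac{\sqrt K}2 .
\end{equation}

\paragraph{Bounding information obtained.}
Revealing a label outright could make the vectors dependent. We reveal it through threshold questions instead.

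\begin{lemma}\label{lem:obtained}
For a single-point optimizer, there is a random variable $Z$ which determines $W$, given which $X_1,\dots,X_K$ are independent, and which satisfies
$I(X;Z)\le\kappa\,\E N+8\log K\cdot\E\bar T$.
\end{lemma}

\begin{proof}
The transcript $Z$ consists of the optimizer's seed, the replies, and some announcements made only for the analysis. We check that every message preserves conditional independence, and we bound its contribution to the chain rule. Probabilities below are conditional on the transcript so far.

\emph{Announcements.} Before the reply to a batch at a new point $r$, we reveal $Q(r)$ as follows. Order the pairs $P_k=(\ip{r}{X_k},k)$ lexicographically, and let the pair $\theta$ be a median of $\max_kP_k$. Call $k$ \emph{high} if $P_k\ge\theta$. Only one index can have $P_k=\theta$. Scan the indices cyclically, starting from that one, and announce the first two high indices (all of them, if there are fewer than two).

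Each outcome says exactly which indices in an initial segment of the scan are high. This is an intersection of events about individual vectors, so independence is preserved. There are at most $1+K+\binom K2\le K^2$ outcomes, so the announcement contributes at most $2\log K$.

The scan meets a high index with probability at least $1/2$. Given the first such index, the later pairs keep their laws, and none of them can equal $\theta$. So none is high with probability at least $\Pr[\max_kP_k\le\theta]\ge1/2$. Thus with probability at least $1/4$ exactly one index is announced, and it is $Q(r)$. Otherwise we repeat, using the updated conditional law. The expected total number of announcements is at most $4\,\E\bar T$.

\emph{Replies.} Once the label $k$ of the batch is known, the law of $Y_t$ depends on $X$ only through $X_k$. By Bayes' rule, the reply changes only the $k$th factor of the posterior. It contributes at most $H(X_k)\le d$, and at most $\rho M_t^2$ by \eqref{eq:group}. Finally, $\min\{d,\rho M_t^2\}\le\kappa M_t$.
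\end{proof}

\paragraph{Bounding information needed.}
Conditional independence now gives the matching bound directly.

\begin{lemma}\label{lem:needed}
If $Z$ determines $W$ and $X_1,\dots,X_K$ are independent given $Z$, then $I(X;Z)\ge dK/8$.
\end{lemma}

\begin{proof}
Let $\mu_k=\E[X_k\mid Z]$. For $j\ne k$, conditional independence gives $\E\ip{\mu_j}{\mu_k}=\E\ip{X_j}{X_k}=0$. The left side of \eqref{eq:corr} equals $\E\ip{-W}{\sum_k\mu_k}$, and $\|W\|\le1$. By Cauchy--Schwarz, \eqref{eq:pinsker}, and the independence of the $X_k$,
\[
\frac K4\le\E\Big\|\sum_k\mu_k\Big\|^2=\sum_k\E\|\mu_k\|^2\le\frac2d\sum_kI(X_k;Z)\le\frac2d\,I(X;Z).\qedhere
\]
\end{proof}

\paragraph{Completing the proof.}
The two lemmas give \eqref{eq:main}, since $K\ge1/(32\alpha^2)$ and $\log K\le2\log(1/\alpha)$. Under \eqref{eq:few}, the second term of \eqref{eq:main} is at most $d/40\le d/(1440\alpha^2)$. Hence $\kappa\cdot\Time\ge d/(320\alpha^2)$. \qed

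\subsection{Proof of Theorem \ref{thm:general}}
We use the same instance, so \eqref{eq:corr} holds. The transcript now consists of the seed and, for each round, the labels of its new points, one at a time, followed by its reply.

Let $c_{t,k}$ count the queries in batch $t$ with label $k$, and put $\tau=\sqrt{d/(320K\rho)}$. Call $k$ \emph{light} if $\sum_tc_{t,k}\le\tau$, and \emph{heavy} otherwise. Let $Z^{(k)}$ be the transcript cut just before the first reply $Y_t$ with $\sum_{u\le t}c_{u,k}>\tau$, if there is one. Then $Z^{(k)}$ determines $W\mathbf 1\{k\text{ light}\}$. Define $I_k=I(X_k;Z^{(k)}\mid X_{\ne k})$. By independence, $I_k\ge I(X_k;Z^{(k)})$.

\paragraph{Bounding information obtained.}
Apply the chain rule to $I_k$. Given $X_{\ne k}$ and the preceding transcript, only $c_{t,k}$ entries of $G_t$ are random. By \eqref{eq:group}, the replies before the cut contribute at most $\rho\tau^2$ in total.

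Next consider a label $Q$, and let $p_k$ be the probability that $Q=k$ given the preceding transcript. Once $X_{\ne k}$ is also given, $Q$ is determined by $\mathbf 1\{Q=k\}$. Its contribution to $I_k$ is therefore at most the binary entropy of $p_k$, which is at most $p_k\log(e/p_k)$. Summed over $k$, this is at most $\log(eK)\le2\log(1/\alpha)$. By \eqref{eq:few},
\[
\sum_kI_k\le K\rho\tau^2+2\log(1/\alpha)\,\E\bar T\le\frac d{160}.
\]

\paragraph{Completing the proof.}
By \eqref{eq:pinsker} and Cauchy--Schwarz, the light indices contribute at most $\sum_k\sqrt{2I_k/d}\le\sqrt{K/80}\le\sqrt K/8$ to \eqref{eq:corr}. There are at most $N/\tau$ heavy indices, so the sum of their vectors has norm at most $\sigma_{\max}(X)\sqrt{N/\tau}$. By \eqref{eq:sing} and Cauchy--Schwarz,
\[
\frac{\sqrt K}2\le\frac{\sqrt K}8+\frac32\sqrt{\frac{\E N}\tau}.
\]
Hence $\E N\ge K\tau/16=\Omega(\sqrt{d/\rho}/\alpha)$. \qed

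\section{Non-smooth optimization with information limited oracles}
A proxy oracle is \emph{$\Gamma$-information limited} if $I(G;\tilde{\mathcal O}_\bot(G))\le\Gamma$ for every $\bot$ and every law of $G$. The lower bound for such oracles in \cite{MN} also passes through the step in Remark~\ref{rem:gap}. Our argument recovers it for single-point optimizers.

\begin{theorem}
Let $\alpha\le1/6$ and $d\ge C/\alpha^2$. Every $\alpha$-accurate single-point optimizer which uses a $\Gamma$-information limited oracle and satisfies \eqref{eq:few} has $\Time\ge d/(320\,\alpha^2\Gamma)$.
\end{theorem}

\begin{proof}
In Lemma~\ref{lem:obtained}, the reply to a nonempty batch now contributes at most $\Gamma\le\Gamma M_t$. The proof of Theorem~\ref{thm:single} therefore applies with $\kappa=\Gamma$.
\end{proof}

\end{document}
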